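# Cancelling Strategic Noise in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression on responses supplied by agents who each want the fitted hyperplane to pass near their own point. Least squares has an unbounded pure price of anarchy in this setting, and the best strategyproof algorithm with $d$ coefficients loses a factor of $d+1$ in squared error. We show that this loss can be removed. For every design with $d\ge2$, with $n\ge d+2$ agents, and with no point of leverage one, we construct a finite lottery over linear maps whose pure price of anarchy is at most $1+\varepsilon$. It takes one number from each agent, uses no payments, and works for arbitrary unknown single-peaked preferences. Its pure Nash equilibrium is unique, and honesty is a dominant strategy for all but two agents. We also determine the optimal price of anarchy of monotone linear lotteries when $d=1$ or $n=d+1$. A variant with ratio $n/\max\{d,n-d\}+\varepsilon$ allows bounded reports and has a unique coarse correlated equilibrium, which best responses reach in three rounds.

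## 1 Introduction

When the sources of training data are affected by the learned model, they have a reason to distort what they report. In the standard model of such *strategic noise* in linear regression [3, 5, 14], each agent has public explanatory variables and a private response, and wants her own prediction to be close to that response.

One remedy is a *strategyproof* algorithm, under which lying never helps. Huang et al. [11] recently determined its cost. With $d$ coefficients, the best worst-case approximation to the least-squares error is $d+1$, and randomization does not improve it when agents have squared losses.

The other remedy is to tolerate lying and judge an algorithm by its equilibria. Hossain and Shah [10] took this approach and asked which algorithm a learner should choose to minimize squared error at equilibrium. Their findings were discouraging. Ordinary least squares (OLS) has an unbounded pure price of anarchy. Moreover, for a broad class of deterministic algorithms, the equilibrium outcome is itself a strategyproof rule, so nothing is gained by giving up strategyproofness. This leaves three questions.

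- Can the equilibria of a manipulable algorithm beat every strategyproof algorithm?
- How small can the price of anarchy be on a given design?
- Can a good equilibrium be the only one, and can agents find it?

We answer them using finite lotteries over linear maps. Our main result (Theorem 2) is that when $d\ge2$ and $n\ge d+2$, such a lottery can be made arbitrarily close to honest OLS at its unique pure equilibrium. The table compares worst-case ratios of expected squared error to the honest optimum.

| Algorithm | Agents' losses | Ratio |
|---|---|---|
| OLS at equilibrium [10] | arbitrary | unbounded |
| Best strategyproof algorithm [11] | arbitrary, or squared | $d+1$ |
| Best strategyproof algorithm [11] | absolute | $2-1/(\lceil d/2\rceil+1)$ |
| This work at equilibrium, $n=d+1$ | arbitrary | $1+1/d+\varepsilon$ |
| This work at equilibrium, $d\ge2$, $n\ge d+2$ | arbitrary | $1+\varepsilon$ |

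The algorithm first decodes the reports by an invertible linear map, and then almost always runs a slight perturbation of OLS. The decoder is chosen so that no agent can move her own prediction in this fit, although she can move those of others. With small probability the algorithm returns another hyperplane, which for each agent either passes through her decoded point or gives her a prediction she cannot influence. Each agent therefore cares only that her response is decoded correctly.

Theorem 3 gives a version with stronger equilibrium guarantees, and Corollary 1 gives the optimal ratio of monotone linear lotteries on every design. Section 5 contains two complements. If two agents may send an extra vector, every regularized $\ell_p$ regression studied in [10] can be obtained exactly with probability $1-\delta$. If agents share a known loss $|t|^q$ with $q>1$, it suffices to add suitably scaled noise to OLS.

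### 1.1 Related Work

Strategyproof regression was developed by Perote and Perote-Peña [14], Dekel et al. [5], and Chen et al. [3]. Chen et al. also studied *impartial* algorithms, in which no agent affects her own prediction, and we build on that notion. The bounds of Huang et al. [11] extend those of Feldman and Wilf [7] for facility location. Equilibria of manipulable rules were analyzed for facility location in [15, 17] and for regression in [10].

The general power of lotteries in Nash implementation is well known. Matsushima [13] and Abreu and Sen [2] showed that with three or more agents, essentially any rule can be implemented with probability close to one. Abreu and Matsushima [1] obtained iterated dominance under further assumptions. We take from this literature the idea of placing incentives on rare outcomes. Its general mechanisms ask agents to announce entire preference profiles. Our main algorithms use one real report per agent and are linear in the reports. All but two agents need know nothing about the others, and the guarantee is multiplicative and uniform over all data.

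Our decoder is related to the mechanisms of Hurwicz [12] and Walker [16], in which an agent cannot affect her own price. Section 5.2 adapts the quadratic mechanism of Groves and Ledyard [9], with noise in place of taxes. Noise has also been used as a penalty in collaborative learning [4, 6], where different agents can receive different models. Here all agents share one hyperplane.

## 2 Model

There are $n$ agents. Agent $i$ has a public nonzero vector $x_i\in\mathbb R^d$ and a private response $y_i\in\mathbb R$. The design $X\in\mathbb R^{n\times d}$ has rows $x_i^T$ and rank $d$. We identify a hyperplane $\beta$ with its predictions $z=X\beta$, which range over the column space $L$ of $X$. An intercept is optional, except that $d=1$ always means facility location, with every $x_i=1$. We write $e_i$ for the standard basis vectors and $\|\cdot\|$ for the Euclidean and spectral norms.

The hat matrix is $H=X(X^TX)^{-1}X^T$, and $\mathrm{OPT}(y)=\|y-Hy\|^2$. The *leverages* $h_i=H_{ii}$ lie in $(0,1]$ and sum to $d$. If $h_i=1$, then $e_i\in L$. Such an agent can be given her report without affecting anyone else, and then removed, which lowers both $n$ and $d$ by one. We therefore assume throughout that **every $h_i<1$**. Equivalently, the rows of $X$ still span $\mathbb R^d$ after any one is deleted.

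***Algorithms:*** A *linear lottery* is a finitely supported distribution, depending only on $X$, over $n\times n$ matrices $P$ with columns in $L$. It receives reports $\tilde y\in\mathbb R^n$, draws $P$, and returns $z=P\tilde y$. It is *monotone* if $P_{ii}\ge0$ for every $i$ and every $P$ in its support. OLS is an example.

***Strategic model:*** Agent $i$ minimizes $\mathbb E\,\ell_i(z_i-y_i)$. Her loss $\ell_i:\mathbb R\to[0,\infty)$ vanishes at $0$, is strictly decreasing on $(-\infty,0]$, and is strictly increasing on $[0,\infty)$. Losses may differ between agents, need not be convex or symmetric, and are unknown to the algorithm. An *honest* agent always reports $y_i$. Unless stated otherwise, all agents are strategic.

***Nash equilibria:*** Reports form a *pure Nash equilibrium* (PNE) if no strategic agent can lower her expected loss by changing her report. A *coarse correlated equilibrium* is a distribution over report profiles, with finite expected losses, from which no agent gains by switching to a fixed report. This includes mixed and correlated equilibria.

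***Strategyproofness:*** An algorithm is *strategyproof* for a class of losses if honest reporting minimizes each agent's expected loss whatever the others report.

***Pure price of anarchy (PPoA):*** $\mathrm{PPoA}(f)$ is the least $\rho$ such that, for all responses and all losses, a PNE exists and every PNE satisfies
$$\mathbb E\|y-z\|^2\le\rho\cdot\mathrm{OPT}(y).$$
It is infinite if there is no such $\rho$. A finite PPoA forces $z=y$ with certainty at every PNE whenever $y\in L$. Let $\rho^*(X)$ be the infimum of the PPoA over monotone linear lotteries.

## 3 Warm-Up: The 1D Case

We first show that in facility location, monotone linear lotteries can do no better than a strategyproof rule. The proof uses a lemma that holds in every dimension.

Fix a monotone linear lottery. Call agent $i$ *active* if $P_{ii}>0$ for some $P$ in the support. Given $\tilde y$, let $I_i$ be the convex hull of $\{(P\tilde y)_i:P_{ii}>0\}$ if $i$ is active, and let $I_i=\mathbb R$ otherwise. Put $B(\tilde y)=\prod_iI_i$.

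**Lemma 1.** *The reports $\tilde y$ form a PNE for the responses $y$ and some losses if and only if $y\in B(\tilde y)$.*

*Proof.* Inactive agents are indifferent between all reports, so let $i$ be active. If $y_i\notin I_i$, all the predictions she can move lie strictly on one side of $y_i$. A small change in her report brings all of them closer.

Now let $y_i\in I_i$. Let $m_-,m_0,m_+$ be the sums of $\Pr[P]\,P_{ii}$ over the matrices for which $(P\tilde y)_i$ is below, equal to, and above $y_i$. Both $a=m_0+m_+$ and $b=m_0+m_-$ are positive. Take $\ell_i(t)=\max\{-at,bt\}$. Her expected loss is then convex in her report. At $\tilde y_i$, its right derivative is $ba-am_-=am_0\ge0$ and its left derivative is $bm_+-ab=-bm_0\le0$. Hence $\tilde y_i$ is a best response. ∎

**Theorem 1.** *If $d=1$, then $\rho^*(X)=2$.*

*Proof.* Return the report of a uniformly random agent. Honesty is each agent's unique best response, and the expected error is $\frac1n\sum_{i,k}(y_i-y_k)^2=2\,\mathrm{OPT}(y)$.

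Conversely, take a monotone linear lottery with finite PPoA. Each of its matrices returns a location $p^T\tilde y$, where $p\ge0$. Let $u$ be a PNE for $y=(1,\dots,1)$. Then $p^Tu=1$ for every $p$ in the support, so no $p$ is zero. All of them are supported on the set $N'$ of active agents.

Under squared losses, a PNE satisfies $y_i=\mathbb E[p_i\,p^T\tilde y]/\mathbb E[p_i]$ for every $i\in N'$. Since a PNE exists for every $y$, the vectors $p$ span $\mathbb R^{N'}$.

Suppose some $p$ has two positive coordinates. For each $i\in N'$, select a vector in the support with positive $i$th coordinate, using this $p$ for two agents. Fewer than $|N'|$ distinct vectors are selected, so some nonzero $\tilde y\in\mathbb R^{N'}$ is orthogonal to all of them. By Lemma 1, $\tilde y$ (padded with zeros) is a PNE for $y=0$ and suitable losses. But the support spans $\mathbb R^{N'}$, so the location is nonzero with positive probability. This contradicts finiteness of the PPoA.

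Thus each $p$ is a multiple of some $e_i$, and $p^Tu=1$ gives $p=e_i/u_i$. At equilibrium the lottery therefore returns $y_i$ with some fixed probability $\pi_i$. Give responses $1$ and $-1$ to the two agents with the largest $\pi_i$, and $0$ to the rest. Then $\mathrm{OPT}=2$, and a location $t$ has error $2+nt^2$. The expected error is at least $2+n\cdot\frac2n=4$. ∎

## 4 Linear Regression

In facility location, an agent who moves anyone's prediction also moves her own. When $d\ge2$, she can be allowed to tilt the hyperplane while her own prediction stays fixed. Our constructions use this freedom.

### 4.1 Properties of the Algorithms and Best Responses

Call an $n\times n$ matrix $Q$ a *projection* if its columns lie in $L$ and $Qz=z$ for all $z\in L$. It need not be symmetric. If $Q$ is a projection, so is $Q+Xu\nu^T$ for every $u\in\mathbb R^d$ and $\nu\perp L$. Define
$$\kappa(Q)=1+\|Q-H\|^2.$$

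A *decoder* is an invertible $n\times n$ matrix $A$ with unit diagonal. We view $w=A\tilde y$ as the responses that the reports stand for. A projection $Q$ *fits* agent $i$ if $e_i^TQ=e_i^T$. It is *impartial* to her if $(QA)_{ii}=0$.

A *scheme* consists of a decoder $A$, a main projection $Q^0$, and further projections $Q^1,\dots,Q^k$, such that for every agent $i$:

1. each $Q^l$ either fits $i$ or is impartial to $i$; and
2. at least one $Q^l$ fits $i$.

For $\delta\in(0,1)$, let $f_\delta$ return $Q^0A\tilde y$ with probability $1-\delta$, and each other $Q^lA\tilde y$ with probability $\delta/k$.

**Lemma 2.** *For any scheme, $f_\delta$ is a monotone linear lottery. For all losses, the unique best response of agent $i$ is the report that makes $(A\tilde y)_i=y_i$. The unique PNE is $A^{-1}y$, and*
$$\mathrm{PPoA}(f_\delta)\le\kappa(Q^0)+\delta\max_l\kappa(Q^l).$$

*Proof.* Each diagonal entry of $Q^lA$ is $0$ or $1$, which gives monotonicity. Let $\pi_i>0$ be the probability that the chosen projection fits $i$. On this event her prediction is $(A\tilde y)_i$. Otherwise it does not depend on $\tilde y_i$. Her expected loss therefore has the form
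$$\pi_i\,\ell_i\big((A\tilde y)_i-y_i\big)+c_i(\tilde y_{-i}).\tag{1}$$
Since $A_{ii}=1$, exactly one report makes the first term vanish. The equilibrium condition is thus $A\tilde y=y$, and the equilibrium outcomes are the vectors $Q^ly$.

Let $r=y-Hy$. For any projection $Q$, we have $y-Qy=r-Qr$, where $r\perp L$ and $Qr=(Q-H)r\in L$. Hence $\|y-Qy\|^2\le\kappa(Q)\|r\|^2$. Averaging over $l$ gives the bound. ∎

***Example 1: Four points on a line.*** Let $x_i=(i,1)$ for $i=1,\dots,4$. Take
$$H=\frac1{10}\begin{bmatrix}7&4&1&-2\\4&3&2&1\\1&2&3&4\\-2&1&4&7\end{bmatrix},\qquad A=\begin{bmatrix}1&-3/4&-3/2&21/4\\-7/4&1&-3/4&7/2\\0&0&1&0\\0&0&0&1\end{bmatrix}.$$
The matrix $A$ is invertible and $HA$ has zero diagonal, so OLS is impartial to everyone. The line through the first two decoded points fits agents 1 and 2. It predicts $2w_2-w_1$ for agent 3, in which $\tilde y_3$ cancels, and $3w_2-2w_1$ for agent 4, in which $\tilde y_4$ cancels. The line through the last two decoded points fits agents 3 and 4 and ignores the other reports. These three projections form a scheme. At its unique PNE, the output is exactly the honest OLS line with probability $1-\delta$.

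As in the example, our decoders alter only one or two coordinates. We call the corresponding agents *pivots*. The next lemma takes care of everyone else.

**Lemma 3.** *Suppose $\{x_j:j\in T\}$ spans $\mathbb R^d$, and row $j$ of the decoder is $e_j^T$ for all $j\in T$. For each $j\in T$, some projection fits $j$ and either fits or is impartial to every other agent.*

*Proof.* Extend $x_j$ to a basis indexed by $S\subseteq T$. Let $Qw$ be the hyperplane through the points $(x_i,w_i)$, $i\in S$. Then $Q$ is a projection that fits the agents in $S$. The vector $QA\tilde y$ depends only on $\tilde y_S$, so $Q$ is impartial to the rest. ∎

**Lemma 4.** *Let $d\ge2$ and $n\ge d+2$. For every agent $i$ there is an agent $j$ such that $x_i,x_j$ are linearly independent and the other $n-2$ rows span $\mathbb R^d$.*

*Proof.* Suppose first that another row is a multiple of $x_i$. Choose any $x_j$ independent of $x_i$. Deleting $x_j$ preserves the span because $h_j<1$. Deleting $x_i$ as well preserves it because its multiple remains.

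Otherwise, every other row is independent of $x_i$. These $n-1>d$ rows span $\mathbb R^d$, and one of them is a linear combination of the rest. Take that row as $x_j$. ∎

### 4.2 Analysis of Pure Nash Equilibria

We now prove the main result. The difficulty is that a hyperplane fitting the pivots depends, through the decoder, on everybody's reports. Each other agent must be denied influence over her prediction both there and in the main fit. These are two linear conditions, and two pivots supply two unknowns.

**Theorem 2.** *Let $d\ge2$, $n\ge d+2$, and $\varepsilon>0$. There is a monotone linear lottery with PPoA at most $1+\varepsilon$. For all responses and losses it has a unique PNE, and honest reporting is strictly dominant for all but two agents.*

*Proof.* By Lemma 4, we may assume that $x_1,x_2$ are independent and that $x_3,\dots,x_n$ span $\mathbb R^d$. Below, $c$ and $c'$ range over the pivots $\{1,2\}$.

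*A projection that fits both pivots.* Let $Z$ be the projection that interpolates a basis chosen among agents $3,\dots,n$. Its first two columns vanish. Put $\nu^c=(I-Z)^Te_c$. Then $\nu^c\perp L$, and the first two coordinates of $\nu^1$ and $\nu^2$ are $(1,0)$ and $(0,1)$.

Choose $u^1,u^2\in\mathbb R^d$ with $x_c^Tu^{c'}=1$ if $c=c'$ and $0$ otherwise. Define the projection
$$F=Z+Xu^1(\nu^1)^T+Xu^2(\nu^2)^T.$$
It fits both pivots, since $e_c^TF=e_c^TZ+(\nu^c)^T=e_c^T$. Also $F_{jc}=x_j^Tu^c$.

We can choose $u^1$ so that
$$(F_{j1},F_{j2})\ne(0,0)\quad\text{for every }j.\tag{2}$$
Indeed, if $x_j\in\mathrm{span}(x_1,x_2)$, this pair is the coordinate vector of $x_j\ne0$. Otherwise, $x_j^Tu^1$ is a nonconstant affine function on the affine space of admissible $u^1$. Finitely many such functions can be made nonzero at once.

*The main projection.* For $s^1,s^2\in\mathbb R^d$, consider the projection
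$$Q=H+Xs^1(\nu^1)^T+Xs^2(\nu^2)^T.\tag{3}$$
It has $Q_{jc}=H_{jc}+x_j^Ts^c$. For $j=1,\dots,n$, define
$$D_j=Q_{j1}F_{j2}-Q_{j2}F_{j1}.$$
This is an affine function of $(s^1,s^2)$ with linear part
$$F_{j2}\,x_j^Ts^1-F_{j1}\,x_j^Ts^2,\tag{4}$$
which is not identically zero by (2). Also let $D_0=Q_{11}Q_{22}-Q_{12}Q_{21}$. At $s^1=s^2=0$, this is the Gram determinant of $x_1,x_2$ under the inner product $(X^TX)^{-1}$, so it is positive.

Hence there are arbitrarily small $s^1,s^2$ for which $D_0,D_1,\dots,D_n$ are all nonzero. Fix such a choice with $\kappa(Q)\le1+\varepsilon/2$. Note that $Q_{12}=-D_1$ and $Q_{21}=D_2$ are nonzero.

*The decoder.* Define the columns of $A$ by
$$Ae_1=e_1-\frac{Q_{11}}{Q_{12}}e_2,\qquad Ae_2=e_2-\frac{Q_{22}}{Q_{21}}e_1,\qquad Ae_j=e_j+a_je_1+b_je_2\quad(j\ge3),$$
where
$$\begin{bmatrix}Q_{j1}&Q_{j2}\\F_{j1}&F_{j2}\end{bmatrix}\begin{bmatrix}a_j\\b_j\end{bmatrix}=-\begin{bmatrix}Q_{jj}\\F_{jj}\end{bmatrix}.$$
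This system is solvable because $D_j\ne0$. By construction, $Q$ is impartial to every agent and $F$ is impartial to every $j\ge3$.

The matrix $A$ has unit diagonal, and its row $j$ is $e_j^T$ for $j\ge3$. Therefore
$$\det A=1-\frac{Q_{11}Q_{22}}{Q_{12}Q_{21}}=-\frac{D_0}{Q_{12}Q_{21}}\ne0.$$

Take $Q^0=Q$, together with $F$ and the projections from Lemma 3 for $T=\{3,\dots,n\}$. This is a scheme. For small $\delta$, Lemma 2 gives uniqueness and the PPoA bound. For $j\ge3$ we have $(A\tilde y)_j=\tilde y_j$, so honesty is strictly dominant by (1). ∎

Theorem 2 does not rule out mixed equilibria, and truncating the pivots' reports can create equilibria at the boundary. Both issues disappear if the decoder is triangular. When $n$ is large compared with $d$, this costs only about $d/n$ in the ratio.

**Theorem 3.** *Let $d\ge2$ and $\varepsilon>0$. There is a monotone linear lottery with*
$$\mathrm{PPoA}\le\frac{n}{\max\{d,n-d\}}+\varepsilon\le2+\varepsilon$$
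*such that, for all responses and losses:*

1. *Honest reporting is strictly dominant for all agents except at most two pivots.*
2. *The unique PNE is also the only coarse correlated equilibrium.*
3. *From any reports, best responses reach it within three rounds, where each agent moves at least once per round.*

*The same holds when responses and reports are confined to $[0,1]$, as in [10], after an affine rescaling of the pivots' reports.*

*Proof.* We give two schemes with upper triangular decoders. In both, let $\omega=(I-H)e_1$. Then $\omega\perp L$, $\omega_1=\|\omega\|^2=1-h_1$, and $\|He_1\|^2=h_1$.

*One pivot.* Let agent 1 have the largest leverage. For $s\perp x_1$, put
$$Q=H+\frac{He_1\omega^T}{h_1}+Xs\,\omega^T.$$
This projection fits agent 1. At $s=0$ it is least squares constrained to pass through her point, a case of the partial interpolation used in [11]. There $\kappa(Q)=1+(1-h_1)/h_1=1/h_1$.

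We have $Q_{j1}=H_{j1}/h_1+(1-h_1)x_j^Ts$. If $x_j$ is a multiple of $x_1$, this is a nonzero constant. Otherwise it is a nonconstant function of $s$. So every $Q_{j1}$ is nonzero for suitable, arbitrarily small $s$.

Set $Ae_1=e_1$ and $Ae_j=e_j-(Q_{jj}/Q_{j1})e_1$ for $j\ge2$. Then $Q$ is impartial to every $j\ge2$, and Lemma 3 with $T=\{2,\dots,n\}$ completes a scheme. On any design, Lemma 2 now gives a bound arbitrarily close to $1/\max_ih_i\le n/d$.

*Two pivots.* We need this scheme only when $n-d>d$, in which case $n\ge d+2$. Let agent 1 have the smallest leverage, and choose agent 2 by Lemma 4. The projection
$$H^-=H-\frac{He_1\omega^T}{1-h_1}$$
has zero first column, and $\kappa(H^-)=1/(1-h_1)\le n/(n-d)$.

Repeat the construction of Theorem 2 with $H^-$ in place of $H$ in (3), restricting $s^1$ to $x_1^\perp$. Then $Q_{11}=0$. The form (4) is still nonzero. If $F_{j1}\ne0$, it depends on $s^2$. If $F_{j1}=0$, then $F_{j2}\ne0$ and $x_j$ is not a multiple of $x_1$, so it depends on $s^1$.

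We can therefore make $D_1,\dots,D_n$ nonzero with arbitrarily small $s^1,s^2$, and then $D_0=D_1D_2\ne0$. Now $Ae_1=e_1$, so $A$ is upper triangular. Lemma 2 gives a bound arbitrarily close to $\kappa(H^-)$.

*Equilibria.* Statement 1 follows from (1). Let $\hat y=A^{-1}y$, and consider a coarse correlated equilibrium. Suppose that every agent $k>i$ reports $\hat y_k$ almost surely. By triangularity, the first term in (1) equals $\pi_i\ell_i(\tilde y_i-\hat y_i)$. Switching to $\hat y_i$ removes this term and leaves the second unchanged. So agent $i$ also reports $\hat y_i$ almost surely. Backward induction proves statement 2.

Under best responses, the non-pivots reach their final reports in the first round. The pivots follow in decreasing order of index, taking at most one further round each. This proves statement 3.

Finally, these arguments need only that each $\hat y_i$ is an available report. For $y\in[0,1]^n$, the pivots' coordinates of $A^{-1}y$ lie in a bounded interval that does not depend on $y$. Map $[0,1]$ affinely onto that interval. ∎

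### 4.3 Connection to Strategyproofness

Hossain and Shah [10, Theorem 5] consider deterministic algorithms with bounded reports in which each agent's prediction is continuous and strictly increasing in her report. They prove that if the PNE outcome is unique for every set of honest agents, then the equilibrium rule is strategyproof.

This connection fails for lotteries. In Theorem 3, each expected prediction is continuous and strictly increasing in the agent's own report. Triangularity gives a unique PNE for every set of honest agents. Yet on the design with $n=d+1$ and $L=\{z:\sum_iz_i=0\}$, the equilibrium rule has ratio at most $1+1/d+\varepsilon$. On this same design, every randomized algorithm that is strategyproof for squared losses has ratio at least $d+1$ [11, Theorem 4.5].

Our guarantees are unchanged if any of the non-pivots are honest, but they need the pivots to be strategic. Some assumption of this kind is necessary. If any agent might be honest, the factor $d+1$ returns.

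**Proposition 1.** *Let $n=d+1$, and let all losses be squared. Suppose a linear lottery has expected error at most $\rho\cdot\mathrm{OPT}(y)$ for every $y$, every set of honest agents, and every PNE. Then $\rho\ge1/(1-\min_ih_i)$. If all leverages are equal, this bound is $d+1$.*

*Proof.* Write $L=v^\perp$ with $\|v\|=1$, so that $v_i^2=1-h_i>0$. When everyone is honest, each $y\in L$ must be fitted exactly. Hence every matrix in the support has the form $P=I-\xi v^T$ with $v^T\xi=1$.

Put $\theta_i=v_i\xi_i$, $\mu_i=\mathbb E\theta_i$, and $\gamma_i=\mathbb E\theta_i^2$. Then $\sum_i\mu_i=1$ and $P_{ii}=1-\theta_i$. Let $T=\{i:\gamma_i<\mu_i\}$. For $i\in T$, the inequalities $\mu_i^2\le\gamma_i<\mu_i$ give $0<\mu_i<1$ and
$$\eta_i:=\frac{\mu_i-\gamma_i}{1-\mu_i}\in(0,\mu_i],\qquad\mathbb E[(1-\theta_i)(\theta_i-\eta_i)]=0.\tag{5}$$

Fix reports with $v^T\tilde y=1$. For $S\subseteq T$, let each $i\in S$ be strategic with $y_i=\tilde y_i-\eta_i/v_i$. Let the other agents be honest with $y_i=\tilde y_i$. Then $v_i(y_i-z_i)$ equals $\theta_i-\eta_i$ for $i\in S$ and $\theta_i$ otherwise. The identity in (5) is the first-order condition of a convex problem, so $\tilde y$ is a PNE.

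Here $\mathrm{OPT}(y)=\Delta_S^2$, where $\Delta_S=1-\sum_{i\in S}\eta_i$. Since $\max_iv_i^2=1-\min_ih_i$, it suffices to find $S$ with $\Delta_S>0$ and
$$\sum_iv_i^2\,\mathbb E(y_i-z_i)^2\ge\Delta_S^2.\tag{6}$$

If $\Delta_T\le0$, add the members of $T$ one at a time to find $S$ and $i\in T\setminus S$ with $0<\Delta_S\le\eta_i$. This agent alone contributes $\gamma_i\ge\mu_i^2\ge\Delta_S^2$ to (6).

Otherwise take $S=T$, so that $0<\Delta_T\le1$. By (5), an agent $i\in T$ contributes
$$\mathbb E(\theta_i-\eta_i)^2=(1-\eta_i)(\mu_i-\eta_i)\ge\Delta_T(\mu_i-\eta_i).$$
An agent $i\notin T$ contributes $\gamma_i\ge\max\{\mu_i,0\}\ge\Delta_T\mu_i$. Summing gives (6). ∎

### 4.4 Pure Price of Anarchy

It remains to determine $\rho^*(X)$ when $n=d+1$. Here the one-pivot scheme is optimal.

**Theorem 4.** *If $n=d+1$, then $\rho^*(X)=1/\max_ih_i$.*

*Proof.* The one-pivot scheme in the proof of Theorem 3 gives the upper bound. For the lower bound, again write $L=v^\perp$ with $\|v\|=1$ and $v_i^2=1-h_i>0$. Take a monotone linear lottery with finite PPoA, responses $y$ with $v^Ty>0$, and a PNE $\tilde y$. By Lemma 1, the box $B=B(\tilde y)$ contains $y$, and $\tilde y$ is a PNE for every response vector in $B$ under suitable losses.

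*Case 1: $B$ contains some $y'\in L$.* Then every outcome equals $y'$, so $I_i=\{y_i'\}$ for each active agent. Since $y\ne y'$, some agent $i$ is inactive. The responses $y'+e_i\in B$ have error $1$ and optimum $v_i^2$. For any $j\ne i$ we have $v_i^2\le1-v_j^2=h_j$, which proves the bound.

*Case 2: $B$ is disjoint from $L$.* Then $v^Ty'>0$ for all $y'\in B$, and every agent is active. Let $y'$ minimize $v^Ty'$ over $B$. We claim that for every outcome $z=P\tilde y$, some agent $i$ satisfies
$$v_i(y_i'-z_i)\le0.\tag{7}$$
If some $P_{ii}>0$, then $z_i\in I_i$, and (7) follows from the choice of $y'$.

Suppose instead that $P$ has zero diagonal. Let $U$ be the subspace on which all matrices in the support agree. Every point of $L$ is the certain outcome of some PNE, so $P(U)=L$ and $\dim U\ge n-1$. The matrices are not all equal, because the agents are active. Hence $U=\lambda^\perp$ for some $\lambda\ne0$. Every matrix in the support then has the form $P+\xi\lambda^T$ with $\xi\in L$, and monotonicity gives $\xi_i\lambda_i\ge0$ for all $i$.

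For each $i$, the endpoint $y_i'$ of $I_i$ equals $z_i+\xi_i\lambda^T\tilde y$ for one of these vectors $\xi$ with $\xi_i\lambda_i>0$. Thus $\lambda_i\ne0$, and $v_i(y_i'-z_i)$ has the sign of $v_i\lambda_i\cdot\lambda^T\tilde y$. If (7) failed for every $i$, all the numbers $v_i/\lambda_i$ would have the same sign. Any nonzero $\xi$ arising from the support would then satisfy
$$v^T\xi=\sum_i\frac{v_i}{\lambda_i}\,\xi_i\lambda_i\ne0,$$
contradicting $\xi\in L$. This proves the claim.

By (7) and the Cauchy–Schwarz inequality,
$$0<v^Ty'=v^T(y'-z)\le\sum_{j\ne i}v_j(y_j'-z_j)\le\sqrt{h_i}\,\|y'-z\|.$$
Since $\mathrm{OPT}(y')=(v^Ty')^2$, every outcome has error at least $\mathrm{OPT}(y')/\max_ih_i$. ∎

Theorems 1, 2, and 4 cover all designs.

**Corollary 1.** *The optimal pure price of anarchy of monotone linear lotteries is*
$$\rho^*(X)=\begin{cases}2&\text{if }d=1,\\[2pt]1/\max_ih_i&\text{if }n=d+1,\\[2pt]1&\text{otherwise.}\end{cases}$$
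*Its maximum over designs with $d$ coefficients is $1+1/d$.*

The last statement holds because $\max_ih_i\ge d/n$, with equality when all leverages are equal.

## 5 Other Implementations

### 5.1 General Regression Objectives

The $(p,R)$-regression of [10] minimizes
$$\mathcal L(y,\beta)=\sum_i|y_i-x_i^T\beta|^p+R(\beta),$$
where $p>1$ and $R$ is convex and differentiable. This objective is strictly convex and coercive in $\beta$. Its honest minimizer can be obtained exactly if the two pivots send somewhat more.

**Theorem 5.** *Let $d\ge2$ and $\delta\in(0,1)$. For every $(p,R)$, there is a finite lottery over continuous maps in which every agent reports a response and two agents each also send $d-1$ numbers, with the following property. For all responses and losses, a PNE exists. At every PNE all responses are reported honestly, and with probability at least $1-\delta$ the output is the $(p,R)$-regression of the true data.*

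*Proof.* Choose pivots with independent $x_1,x_2$, and vectors $u^1,u^2$ with $x_c^Tu^{c'}=1$ if $c=c'$ and $0$ otherwise. Pivot $c$ additionally sends $t^c\in x_c^\perp$. Let $\beta=t^1+t^2$ and $g=\nabla_\beta\mathcal L(\tilde y,\beta)$.

With probability $1-\delta$, return $\beta$. Otherwise return one of the following coefficient vectors, chosen uniformly:

- $\tilde y_i\,x_i/\|x_i\|^2$, for $i=1,\dots,n$;
- $\tilde y_1u^1+\tilde y_2u^2+Jg$, for $J=e_ke_l^T-e_le_k^T$ with $1\le k<l\le d$.

The report of an agent $j\ge3$ changes $g$ only by a multiple of $x_j$, and $x_j^TJx_j=0$ because $J$ is skew-symmetric. She therefore affects her prediction in just one outcome, where it equals her report. Honesty is strictly dominant for her.

Pivot $c$ cannot affect $x_c^T\beta$. The predictions she can affect are $\tilde y_c$ and the numbers $\tilde y_c+x_c^TJg$. The quantities $x_c^TJg$ are the $2\times2$ minors of the matrix $[x_c\ g]$. So these predictions all equal $y_c$ exactly when $\tilde y_c=y_c$ and $g\in\mathrm{span}(x_c)$.

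She can always achieve this by reporting honestly and choosing $t^c$ to minimize $\mathcal L(\tilde y,t^1+t^2)$ over $x_c^\perp$. Hence these two conditions characterize her best responses.

Since $x_1,x_2$ are independent, a profile is a PNE exactly when $\tilde y=y$ and $g=0$. In that case $\beta$ is the honest minimizer. Such a profile exists because $x_1^\perp+x_2^\perp=\mathbb R^d$. ∎

### 5.2 An Algorithm Without Pivots

Suppose now that all agents have the loss $|t|^q$ for a known $q>1$. Then a simpler algorithm works on every design, including facility location. For $K>0$, return
$$z=H\tilde y+\sqrt K\,\|\tilde y-H\tilde y\|\cdot\frac{HG}{\chi},\tag{8}$$
where $G\sim N(0,I_n)$ and $\chi^2$ is an independent chi-squared variable with $q+1$ degrees of freedom. Up to its scale and degrees of freedom, this is a draw from the usual Student-$t$ posterior of Bayesian linear regression. It is not a monotone linear lottery, so Corollary 1 does not apply to it.

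**Theorem 6.** *If all agents have the loss $|t|^q$, algorithm (8) has the unique PNE*
$$\tilde y=Hy+\frac{y-Hy}{K}.$$
*At this equilibrium, $\mathbb Ez=Hy$ and*
$$\mathbb E\|y-z\|^2=\Big(1+\frac{d}{(q-1)K}\Big)\mathrm{OPT}(y).$$
*Round-robin best responses converge to it from any reports.*

*Proof.* The variable $(HG)_i/\chi$ is distributed as $\sqrt{h_i}\,W$, where $W$ has density proportional to $(1+w^2)^{-(q+2)/2}$. Substituting $w=\tan\phi$ gives
$$\mathbb E|a+bW|^q=C\int_{-\pi/2}^{\pi/2}|a\cos\phi+b\sin\phi|^q\,d\phi=C'(a^2+b^2)^{q/2},$$
where $C,C'>0$ depend only on $q$. The last equality holds because the integrand has period $\pi$. Agent $i$ therefore minimizes
$$\big((H\tilde y)_i-y_i\big)^2+Kh_i\,\|(I-H)\tilde y\|^2.$$

This is strictly convex in $\tilde y_i$, with derivative $2h_i(M\tilde y-y)_i$, where $M=H+K(I-H)$. The matrix $M$ is symmetric positive definite, with inverse $H+(I-H)/K$. So the unique PNE is $M^{-1}y$.

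At this PNE, $H\tilde y=Hy$ and $\|\tilde y-H\tilde y\|^2=\mathrm{OPT}(y)/K^2$. The noise has mean zero and lies in $L$, so it is orthogonal to $y-Hy$. The error formula follows from $\mathbb E\|HG\|^2=d$ and $\mathbb E\chi^{-2}=1/(q-1)$.

Round-robin best responses are the Gauss–Seidel iteration for $M\tilde y=y$. This iteration converges from every starting point when the matrix is symmetric positive definite [8]. ∎

For $q=2$ and $K=1$, we have $M=I$. The algorithm is then strategyproof and attains the optimal ratio $d+1$ of [11]. As $K$ grows, agents shrink their reported residuals by a factor of $K$, so a larger noise multiplier produces less noise at equilibrium.

## 6 Discussion and Future Work

The factor $d+1$ is a cost of requiring honesty to be dominant for every agent. If two agents are instead trusted to best respond, then for $d\ge2$ and $n\ge d+2$ the learner can come arbitrarily close to honest least squares, without payments and without knowing the agents' losses.

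These are equilibrium guarantees, and they have limits. Each pivot in Section 4 must know one linear statistic of the other reports. The incentives come from outcomes of small probability, and the decoder may be ill-conditioned, so the guarantees need not survive approximate best responses. We have not addressed collusion. Our lower bounds concern linear lotteries, and Theorems 5 and 6 show that richer messages or known losses can get around Corollary 1.

Two questions seem most pressing. Can the ratio $1+\varepsilon$ of Theorem 2 be combined with the uniqueness and convergence guarantees of Theorem 3, using continuous maps and one number per agent? And what accuracy is possible when no agent knows the others' data, or when each agent holds many points, as in [5]?
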